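# A SHORT PROOF OF WEAK CONVERGENCE FOR HORVITZ-THOMPSON TYPE EMPIRICAL DISTRIBUTION FUNCTIONS IN GERM-GRAIN MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let i.i.d. random compact sets be attached, independently, to a weakly stationary point process whose reduced covariance measure has finite total variation. Heinrich and Pawlas estimated the distribution function of an $m$-dimensional grain characteristic from the grains contained in a growing convex window. Under a bound on the surface area of the windows and a matching moment condition on the grain size, they proved that the resulting empirical process converges weakly to an $m$-parameter Brownian bridge. We give a short proof based on one elementary maximal inequality. It shows both that the edge correction is uniformly negligible and that the unweighted empirical process converges. The argument needs only half the order of the original moment condition and gives convergence with respect to the supremum norm on all of $\mathbb R^m$.

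*Keywords:* germ-grain model, minus-sampling, Horvitz-Thompson type estimator, maximal inequality, weak convergence, Kolmogorov-Smirnov test

*Mathematics Subject Classification:* Primary 60D05, 60F17; Secondary 60G55, 62G30

## 1 Introduction and Preliminaries

A *germ-grain model* in $\mathbb R^d$ is a random set

$$\Xi=\bigcup_{i\ge1}(\Xi_i+X_i). \tag{1.1}$$

Here the germs form a weakly stationary point process $\Psi=\sum_{i\ge1}\delta_{X_i}$ with intensity $\lambda>0$ and reduced covariance measure $\gamma^{(2)}_{red}$ (see Section 3). The grains $\Xi_i$ are independent of each other and of the germs. They share the distribution $Q$ of a *typical grain* $\Xi_0$, a random compact set containing the origin $o$. For a measurable $\mathbb R^m$-valued functional $f=(f_1,\dots,f_m)$ we wish to estimate the distribution function (df)

$$F(t)=\mathsf P(f(\Xi_0)\le t),\qquad t\in\mathbb R^m, \tag{1.2}$$

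where vectors are compared componentwise. No continuity of $F$ is assumed. The data are the values $f(\Xi_i)$ for which $\Xi_i+X_i$ is contained in a bounded convex window $W_n$.

We write $|\cdot|$ for volume, $H^{d-1}$ for surface measure, $b(o,r)$ for the closed ball of radius $r$ about $o$, and $\|K\|=\sup_{x\in K}\|x\|$. Put $v_n=|W_n|>0$ and $N_n=\Psi(W_n)$. Our assumptions are that

$$\Gamma:=|\gamma^{(2)}_{red}|(\mathbb R^d)<\infty,\qquad v_n\to\infty, \tag{1.3}$$

and that, for some $q\ge d$ and $c_0<\infty$,

$$H^{d-1}(\partial W_n)\le c_0\,v_n^{1-1/q}\quad\text{for all }n,\qquad \mathsf E\|\Xi_0\|^{q/2}<\infty. \tag{1.4}$$

Let $\hat F_n$ be the Horvitz-Thompson type estimator recalled in (2.1). We prove that, under (1.3) and (1.4), the processes

$$Y_n(t)=\sqrt{N_n}\,\big(\hat F_n(t)-F(t)\big),\qquad t\in\mathbb R^m, \tag{1.5}$$

converge weakly to a centred Gaussian process $Y$ with

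$$\mathsf EY(s)Y(t)=F(s\wedge t)-F(s)F(t), \tag{1.6}$$

where $s\wedge t$ is the componentwise minimum. This contains the main result of Heinrich and Pawlas [3, Theorem 2]; see also [4]. They obtain convergence in the Skorohod space $D(\mathbb R^m)$, assuming in addition that $\mathsf E\|\Xi_0\|^q<\infty$ and that the windows increase with inradii tending to infinity.

Two ideas are taken from [3]: comparing $Y_n$ with an unweighted process, and centring the difference conditionally on the germs. The proof in [3] then needs a consistency lemma for the weighted intensity estimator, a truncation with a slowly vanishing parameter, and a reduction to bounded rectangles. It also verifies the Bickel-Wichura tightness criterion [1] for three different processes. We replace these steps by two applications of a single maximal inequality.

The devices behind that inequality are classical. They are symmetrization [10, Section 2.3], Lévy's reflection argument [5, Chapter 2], and the removal of one parameter at a time, as in Wichura [11] and Paranjape and Park [8]. Marcus and Zinn [6] used symmetrization for univariate weighted empirical processes. We prove the inequality in full and do not assume the functional limit theorem for i.i.d. samples. From limit theory we quote only the finite-dimensional central limit theorem and general facts about weak convergence.

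Section 2 contains the comparison with the unweighted df and the maximal inequality. The theorem is proved in Section 3 and applied to the Kolmogorov-Smirnov statistic in Section 4.

## 2 Empirical Distribution Functions and a Maximal Inequality

Let $K$ be compact with $o\in K$. Then $W_n\ominus\check K=\{x:x+K\subseteq W_n\}$ is a convex subset of $W_n$. Replacing $W_n$ by its closure changes these sets only by null sets, so we may take $W_n$ compact. Put

$$p_n(K)=\frac{|W_n\ominus\check K|}{v_n},\qquad w_n(x,K)=\frac{\mathbf 1\{x+K\subseteq W_n\}}{p_n(K)}.$$

A quotient with denominator zero is read as zero. With sums running over the germs $X_i\in W_n$, the estimator of [3] and the unweighted empirical df are

$$\hat F_n(t)=\frac{\sum w_n(X_i,\Xi_i)\,\mathbf 1\{f(\Xi_i)\le t\}}{\sum w_n(X_i,\Xi_i)},\qquad F_n^*(t)=\frac1{N_n}\sum\mathbf 1\{f(\Xi_i)\le t\}. \tag{2.1}$$

The second one cannot in general be observed and serves only for comparison. Define

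$$U_n=\sqrt{N_n}\,(F_n^*-F),\qquad \Delta_n(t)=\sum_{X_i\in W_n}\big(w_n(X_i,\Xi_i)-1\big)\,\mathbf 1\{f(\Xi_i)\le t\}.$$

Let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb R^m$. The random suprema below are measurable by right continuity.

The weights add up to $N_n+\Delta_n(\infty)$, where $\Delta_n(\infty)$ is the value of $\Delta_n(t)$ when all coordinates of $t$ are large. Hence

$$N_n(\hat F_n-F_n^*)=\Delta_n-\Delta_n(\infty)\,\hat F_n .$$

Since $0\le\hat F_n\le1$, we obtain

$$\|Y_n-U_n\|_\infty\le\frac{2\,\|\Delta_n\|_\infty}{\sqrt{N_n}}\qquad\text{if }N_n\ge1. \tag{2.2}$$

Both $\Delta_n$ and $U_n$ will be controlled by the following inequality, in which $a_i$ may depend on $\xi_i$.

**Lemma 1:** *Let $(a_i,\xi_i)$, $1\le i\le N$, be independent random elements of $\mathbb R\times\mathbb R^m$ with bounded $a_i$, and let $S(t)=\sum_i a_i\mathbf 1\{\xi_i\le t\}$. Then, with $C_m=48\cdot2^m$,*

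$$\mathsf E\|S-\mathsf ES\|_\infty^{2k}\le C_m\,\mathsf E\Big(\sum_i a_i^2\Big)^k\qquad\text{for }k=1,2.$$

**Proof:** Take independent fair signs $\varepsilon_i$, independent of everything else, and put

$$R_j(t)=\sum_i\varepsilon_ia_i\,\mathbf 1\{\xi_{i1}\le t_1,\dots,\xi_{ij}\le t_j\},\qquad 0\le j\le m,$$

so that $R_0=\sum_i\varepsilon_ia_i$. Let $S'$ be an independent copy of $S$. The $N$ summands of $S-S'$ are independent and symmetric, so multiplying them by the $\varepsilon_i$ preserves their joint law. The inequalities of Jensen and Minkowski give

$$\mathsf E\|S-\mathsf ES\|_\infty^{2k}\le\mathsf E\|S-S'\|_\infty^{2k}\le4^k\,\mathsf E\|R_m\|_\infty^{2k}. \tag{2.3}$$

Now fix all $(a_i,\xi_i)$, leaving only the signs random. For $j\ge1$, list the summands of $R_{j-1}$ in increasing order of $\xi_{ij}$, and let $T_0=0,T_1,\dots,T_N=R_{j-1}$ be their partial sums. Then $R_j(t)=T_r(t)$ with $r=\#\{i:\xi_{ij}\le t_j\}$. Therefore, for $x>0$,

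$$\mathsf P_\varepsilon(\|R_j\|_\infty>x)\le\mathsf P_\varepsilon\big(\max_r\|T_r\|_\infty>x\big)\le2\,\mathsf P_\varepsilon(\|R_{j-1}\|_\infty>x). \tag{2.4}$$

The last step is Lévy's inequality. To see it, reverse all signs after the first index $\tau$ with $\|T_\tau\|_\infty>x$. This is a bijection of the sign patterns for which $\tau$ exists. It turns $T_N$ into $2T_\tau-T_N$, and at least one of these two functions has norm greater than $x$.

Applying (2.4) for $j=m,\dots,1$ and integrating the tail probabilities, we find

$$\mathsf E_\varepsilon\|R_m\|_\infty^{2k}\le2^m\,\mathsf E_\varepsilon\Big(\sum_i\varepsilon_ia_i\Big)^{2k}\le3\cdot2^m\Big(\sum_ia_i^2\Big)^k,$$

where the second inequality follows by expanding the square or fourth power. Take expectations and use (2.3). □

## 3 Weak Convergence of the Edge-Corrected Empirical Process

Weak stationarity means that $\Psi$ has locally finite second moments and that its first two moment measures are invariant under shifts of $\Psi$. We use two standard consequences. The first is Campbell's formula: for measurable $g\ge0$,

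$$\mathsf E\sum_i g(X_i,\Xi_i)=\lambda\iint g(x,K)\,\mathrm dx\,Q(\mathrm dK).$$

The second comes from the definition of $\gamma^{(2)}_{red}$, according to which the second factorial moment measure of $\Psi$, in the coordinates $(x,x+y)$, is $\lambda^2\,\mathrm dx\,\mathrm dy+\lambda\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dy)$. For bounded measurable $h$ with bounded support, this and the Cauchy-Schwarz inequality give

$$\begin{aligned}\mathsf{Var}\sum_i h(X_i)&=\lambda\int h^2\,\mathrm dx+\lambda\iint h(x)h(x+y)\,\mathrm dx\,\gamma^{(2)}_{red}(\mathrm dy)\\&\le\lambda(1+\Gamma)\int h^2\,\mathrm dx.\end{aligned} \tag{3.1}$$

Taking $h=\mathbf 1_{W_n}$ shows that, under (1.3),

$$N_n/v_n\overset{\mathsf P}{\longrightarrow}\lambda. \tag{3.2}$$

We write $\mathsf E_\Psi$ for conditional expectation given the germs. The first application of Lemma 1 bounds the whole effect of the edge correction.

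**Lemma 2:** *If $\Gamma<\infty$, then for every $n$*

$$\frac{\mathsf E\|\Delta_n\|_\infty}{\sqrt{v_n}}\le C\sqrt{\mathsf E\big(1-p_n(\Xi_0)\big)}+2\lambda\sqrt{v_n}\;\mathsf P\big(p_n(\Xi_0)<\tfrac12\big), \tag{3.3}$$

*where $C=\sqrt{2\lambda}\,\big(\sqrt{C_m}+\sqrt{1+\Gamma}\big)$.*

**Proof:** Put

$$a(x,K)=\big(w_n(x,K)-\mathbf 1_{W_n}(x)\big)\,\mathbf 1\{p_n(K)\ge\tfrac12\},\qquad S(t)=\sum_{X_i\in W_n}a(X_i,\Xi_i)\,\mathbf 1\{f(\Xi_i)\le t\}.$$

Since $\int w_n(x,K)\,\mathrm dx\le v_n$, Campbell's formula gives

$$\mathsf E\|\Delta_n-S\|_\infty\le\mathsf E\sum_{X_i\in W_n}\big(w_n(X_i,\Xi_i)+1\big)\mathbf 1\{p_n(\Xi_i)<\tfrac12\}\le2\lambda v_n\,\mathsf P\big(p_n(\Xi_0)<\tfrac12\big).$$

It remains to bound $S$. We have $|a|\le1$ and $\int a(x,K)\,\mathrm dx=0$. If $p_n(K)\ge\frac12$, then $\int a(x,K)^2\,\mathrm dx=v_n(1-p_n(K))/p_n(K)$. Thus

$$\sigma^2:=\lambda\iint a(x,K)^2\,\mathrm dx\,Q(\mathrm dK)\le2\lambda v_n\,\mathsf E\big(1-p_n(\Xi_0)\big).$$

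Given the germs, the summands of $S$ are independent. By Lemma 1 with $k=1$ and Campbell's formula,

$$\mathsf E\|S-\mathsf E_\Psi S\|_\infty^2\le C_m\sigma^2.$$

In the conditional mean

$$\mathsf E_\Psi S(t)=\int_{\{f(K)\le t\}}\sum_i a(X_i,K)\,Q(\mathrm dK),$$

only the domain of integration depends on $t$. For each $K$ the integrand has mean zero. Hence the Cauchy-Schwarz inequality and (3.1) yield

$$\mathsf E\|\mathsf E_\Psi S\|_\infty^2\le\int\mathsf E\Big(\sum_i a(X_i,K)\Big)^2Q(\mathrm dK)\le(1+\Gamma)\,\sigma^2.$$

So $\mathsf E\|S\|_\infty\le(\sqrt{C_m}+\sqrt{1+\Gamma})\,\sigma$, and (3.3) follows. □

Let $\ell^\infty(\mathbb R^m)$ be the space of bounded functions with the norm $\|\cdot\|_\infty$. As usual, weak convergence $Z_n\Rightarrow Z$ in this space means that the outer expectations of $\phi(Z_n)$ tend to $\mathsf E\phi(Z)$ for every bounded continuous functional $\phi$. The portmanteau, Slutsky and continuous mapping theorems hold for this notion [9, Section 18.2]. We also use its basic characterization [9, Theorem 18.14].

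**Proposition 1:** *Processes $Z_n$ with bounded paths converge weakly in $\ell^\infty(\mathbb R^m)$ to a tight limit if and only if the following two conditions hold.*

(i) *Their finite-dimensional distributions converge weakly.*

(ii) *For all $\varepsilon,\eta>0$ there is a finite partition of $\mathbb R^m$ such that $\limsup_n\mathsf P^*(\omega_n\ge\varepsilon)\le\eta$. Here $\omega_n$ is the supremum of $|Z_n(t)-Z_n(s)|$ over all $s,t$ lying in a common cell, and $\mathsf P^*$ is outer probability.*

The second application of Lemma 1 is the classical theorem on multivariate empirical df's, see [2], [7], [1], here with a random sample size.

**Lemma 3:** *Under (1.3), $U_n\Rightarrow Y$ in $\ell^\infty(\mathbb R^m)$, where $Y$ is a tight centred Gaussian process with covariance (1.6).*

**Proof:** Given the germs, $U_n$ is the empirical process of $N_n$ independent vectors with df $F$. The conditional characteristic function of finitely many of its values therefore has the form $\varphi_{N_n}$ for a deterministic sequence $(\varphi_N)$. By the central limit theorem, $\varphi_N$ tends pointwise to the Gaussian characteristic function $\varphi$ determined by (1.6). As $N_n\to\infty$ in probability, $\mathsf E\varphi_{N_n}\to\varphi$. This proves (i).

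For (ii), fix an integer $L\ge2$. Collect the quantiles of orders $1/L,\dots,(L-1)/L$ of all $m$ marginals of $F$ into one grid $-\infty=u_0<u_1<\dots<u_r=\infty$. The sets $A_{jl}=\{K:u_{l-1}<f_j(K)<u_l\}$ then satisfy

$$\pi_{jl}:=Q(A_{jl})\le1/L,\qquad\sum_{j,l}\pi_{jl}\le m.$$

This holds also when the marginals have atoms, because the inequalities defining $A_{jl}$ are strict. Partition $\mathbb R^m$ into products of the intervals $[u_{l-1},u_l)\cap\mathbb R$. On $\{N_n\ge1\}$ put

$$S_{jl}(t)=\sum_{X_i\in W_n}\mathbf 1_{A_{jl}}(\Xi_i)\,\mathbf 1\{f(\Xi_i)\le t\},\qquad V_{jl}=\frac{S_{jl}-\mathsf E_\Psi S_{jl}}{\sqrt{N_n}}.$$

Suppose that $s$ and $t$ differ only in coordinate $j$, with $s_j,t_j\in[u_{l-1},u_l)$. Then $\mathbf 1\{f(K)\le t\}-\mathbf 1\{f(K)\le s\}$ vanishes for $K\notin A_{jl}$, so

$$U_n(t)-U_n(s)=V_{jl}(t)-V_{jl}(s).$$

Changing one coordinate at a time, we get $\omega_n\le2m\max_{j,l}\|V_{jl}\|_\infty$.

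Apply Lemma 1 conditionally on the germs, with $k=2$ and $a_i=\mathbf 1_{A_{jl}}(\Xi_i)$. The sum $\sum a_i^2$ is binomial, with second moment at most $N_n^2\pi_{jl}^2+N_n\pi_{jl}$. Consequently,

$$\mathsf E_\Psi\,\omega_n^4\le(2m)^4C_m\sum_{j,l}\Big(\pi_{jl}^2+\frac{\pi_{jl}}{N_n}\Big)\le16m^5C_m\Big(\frac1L+\frac1{N_n}\Big).$$

Markov's inequality gives

$$\mathsf P(\omega_n\ge\varepsilon)\le\mathsf P(N_n<L)+\frac{32m^5C_m}{L\,\varepsilon^4}.$$

The first term tends to zero by (3.2), so (ii) holds with $L$ large enough. □

The main result now follows by combining the last two lemmas.

**Theorem 1:** *Let the model (1.1) consist of a weakly stationary point process with intensity $\lambda>0$ and an independent sequence of i.i.d. grains containing $o$. Let the windows $W_n$ be bounded and convex, and assume (1.3) and (1.4). Then*

$$\|Y_n-U_n\|_\infty\overset{\mathsf P}{\longrightarrow}0, \tag{3.4}$$

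*and $Y_n$ converges weakly, both in $\ell^\infty(\mathbb R^m)$ and in $D(\mathbb R^m)$, to a centred Gaussian process $Y$ with covariance (1.6).*

**Proof:** Every convex body $W$ satisfies the classical inequality

$$|W\ominus b(o,r)|\ge|W|-r\,H^{d-1}(\partial W),\qquad r\ge0.$$

Indeed, if $W$ is a polytope, its points within distance $r$ of the boundary are covered by the inward right prisms of height $r$ over the facets. The general case follows by approximation with inscribed polytopes, whose surface areas do not exceed that of $W$.

Since $K\subseteq b(o,\|K\|)$, this inequality and (1.4) give

$$0\le1-p_n(K)\le\min\big\{1,\;c_0\|K\|\,v_n^{-1/q}\big\}. \tag{3.5}$$

By dominated convergence, $\mathsf E(1-p_n(\Xi_0))\to0$. Moreover, $\zeta=(2c_0\|\Xi_0\|)^{q/2}$ is integrable, and $p_n(\Xi_0)<\frac12$ implies $\zeta>\sqrt{v_n}$. Thus

$$\sqrt{v_n}\;\mathsf P\big(p_n(\Xi_0)<\tfrac12\big)\le\mathsf E\,\zeta\,\mathbf 1\{\zeta>\sqrt{v_n}\}\to0.$$

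Lemma 2 now shows that $\mathsf E\|\Delta_n\|_\infty=o(\sqrt{v_n})$. Together with (2.2) and (3.2), this proves (3.4). By Lemma 3 and Slutsky's theorem, $Y_n\Rightarrow Y$ in $\ell^\infty(\mathbb R^m)$.

Finally, the bounded functions in $D(\mathbb R^m)$ form a closed subspace of $\ell^\infty(\mathbb R^m)$ containing the paths of all $Y_n$. By the portmanteau theorem it contains $Y$ almost surely. Its inclusion into $D(\mathbb R^m)$ is continuous, because uniform convergence implies Skorohod convergence. The continuous mapping theorem gives $Y_n\Rightarrow Y$ in $D(\mathbb R^m)$. □

**Remark 1:** The hypotheses of [3, Theorem 2] imply those of Theorem 1. Inradii tending to infinity force $v_n\to\infty$, and a finite moment of order $q$ gives one of order $q/2$. The conditions on $\gamma^{(2)}_{red}$ and on the surface areas are the same.

## 4 The Kolmogorov-Smirnov Statistic

The norm is a continuous functional on $\ell^\infty(\mathbb R^m)$. The limit law behind the goodness-of-fit test of [3] therefore follows without any further discussion of the paths at infinity.

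**Corollary:** *Under the assumptions of Theorem 1, $\|Y_n\|_\infty\Rightarrow\|Y\|_\infty$. If $m=1$ and $F$ is continuous, then*

$$\lim_{n\to\infty}\mathsf P(\|Y_n\|_\infty\le x)=1+2\sum_{k\ge1}(-1)^k\mathrm e^{-2k^2x^2},\qquad x>0.$$

**Proof:** The first assertion is the continuous mapping theorem. For $m=1$, (1.6) identifies $Y$ in law with $B\circ F$, where $B$ is a standard Brownian bridge. If $F$ is continuous, then $\|B\circ F\|_\infty=\sup_{[0,1]}|B|$, which has the Kolmogorov df displayed above. □

## 5 Concluding Remarks and an Example

Lemma 2 also gives a rate. Suppose that, in addition to the assumptions of Theorem 1, $\mathsf E\|\Xi_0\|^q<\infty$ as in [3]. By (3.5) and Markov's inequality, the two terms in (3.3) are $O(v_n^{-1/(2q)})$ and $O(v_n^{-1/2})$. Hence

$$\|Y_n-U_n\|_\infty=O_{\mathsf P}\big(v_n^{-1/(2q)}\big).$$

For $q=d$, the exponent $q/2$ in (1.4) cannot be lowered if convergence in $\ell^\infty$ is required. To see this, let $\Psi$ be a Poisson process and $W_n=b(o,n)$. Take $\Xi_0=b(o,\varrho)$ and $f(\Xi_0)=\varrho$, where $\mathsf P(\varrho>r)=r^{-d/2}$ for $r\ge1$. All moments of $\varrho$ of order less than $d/2$ are finite.

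No ball of radius greater than $n$ fits into $W_n$, so $\hat F_n(n)\in\{0,1\}$. For large $n$ it follows that

$$|Y_n(n)|\ge\sqrt{N_n}\,n^{-d/2}\overset{\mathsf P}{\longrightarrow}c:=\sqrt{\lambda\,|b(o,1)|}.$$

If $Y_n\Rightarrow B\circ F$ held in $\ell^\infty(\mathbb R)$, the portmanteau theorem would give $\sup_{t\ge s}|B(F(t))|\ge c/2$ almost surely for every $s$. This is impossible, since $B(F(t))\to0$ as $t\to\infty$.
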